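# SHARP PENALIZATION RATES AND FRACTAL FREE BOUNDARIES FOR VARIATIONAL INEQUALITIES WITH A ROUGH COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual penalization of an obstacle problem with a bounded, uniformly positive scalar coefficient in dimension $d\ge2$. The free boundary is assumed to be compact in the domain, and the load to be uniformly negative near it. If coefficient, load and shift belong to $H^s\cap L^\infty$ with $0<s<1/2$, then the free boundary has dimension at most $d-2s$, the multiplier belongs to $H^s$, and the states converge in $H^1$ at the rate $c^{-(1+s)/2}$ in the penalty parameter $c$. An example with a smooth load shows that none of these three exponents can be improved. Its error bound from below holds for every continuous shift, even if the penalized problem may use any other coefficient within the same bounds. For measurable coefficients of small contrast $1+\kappa$, with load and shift in $C^{0,1/2}$, the worst dimension exceeds $d-1$, and the worst convergence order falls short of $3/4$, by amounts of exact order $\kappa^2$.

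**Mathematics Subject Classification.** 35R35, 35J86, 49J40, 35R30.

**Keywords and phrases.** Free boundary, Hausdorff dimension, penalization, rough coefficient, variational inequality.

## 1. INTRODUCTION

We ask how well an obstacle problem with a rough coefficient can be approximated by penalization. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary $\Gamma$, and let $K=\{v\in H_0^1(\Omega)\,|\,v\ge0\}$. The state $y$ solves

$$\int_\Omega a\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega f(v-y)\,dx\quad\text{for all }v\in K,\qquad y\in K. \tag{1.1}$$

Here $f\in L^\infty(\Omega)$ and $a\in U:=\{b\in L^\infty(\Omega)\,|\,\underline a\le b\le\bar a\}$, with constants $0<\underline a\le\bar a$. We write $A^b=-\operatorname{div}(b\nabla\,\cdot\,)$ and call $\lambda=A^ay-f$ the multiplier. Given a *shift* $0\le\bar\lambda\in L^\infty(\Omega)$ and $c\ge1$, the penalized state $y_c\in H_0^1(\Omega)$ is defined by

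$$A^ay_c=f+\lambda_c,\qquad\lambda_c=\max\{\bar\lambda-cy_c,0\}. \tag{1.2}$$

Hintermüller [12], building on Ito and Kunisch [13], used (1.2) to derive optimality conditions for the identification of a parameter $u$ in $a=e(u)$. He proved that $y_c\to y$ in $H_0^1(\Omega)$ and, for $\bar\lambda=\max\{-f,0\}$, that $\lambda_c\rightharpoonup\lambda$ in $L^2(\Omega)$. In [12, Sect. 4.3] the approach is extended, for $d\le2$, to rough parameters with two-sided bounds. What it needs is compactness of bounded sets of admissible parameters in some $L^r(\Omega)$ with $r$ large. Owing to the pointwise bounds, every space $H^s(\Omega)$ with $s>0$ provides this.

We determine how far these convergence statements can be strengthened. The answer depends on the geometry of the inactive set $\mathcal I=\{y>0\}$, the active set $\mathcal A=\Omega\setminus\mathcal I$ and the free boundary $\Sigma=\Omega\cap\partial\mathcal I$. Our standing assumption is

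$$\Sigma\text{ is nonempty and compact, and }f\le-\gamma<0\text{ a.e. in a neighborhood of }\Sigma. \tag{N}$$

For bounded $a,f,\bar\lambda\in H^s(\Omega)$ with $0<s<1/2$ we prove

$$\dim\Sigma\le d-2s,\quad\lambda\in H^s(\Omega),\quad|y_c-y|_{H_0^1}\le Cc^{-(1+s)/2},\quad|\lambda_c-\lambda|_{L^2}\le Cc^{-s/2}.$$

For each such $s$, one example with a smooth load shows that all these exponents are optimal. In the plane its load equals $-1$ near $\mathcal A$. Thus a scalar coefficient alone can produce a free boundary of any dimension strictly between one and two. The contrast $\bar a/\underline a$ of the example depends on $s$. If instead the contrast is $1+\kappa$ with $\kappa$ small, $a$ is merely measurable and $f,\bar\lambda\in C^{0,1/2}(\bar\Omega)$, then the worst case differs from the smooth one by exponents of exact order $\kappa^2$.

For $L^2$ loads the standard penalization estimate is $|y_c-y|_{H_0^1}=O(c^{-1/2})$; see [1, 18]. The classical estimates of the size of $\Sigma$ [6, 7] and their extension in [8] differentiate the coefficients. The local structure of $\Sigma$ is described in [2] for Hölder coefficients and in [5] for VMO coefficients, and a spiralling free boundary with continuous load appears in [3]. For measurable coefficients, the growth estimates of Blank and Hao [4] imply that $\Sigma$ is porous, so that $\dim\Sigma<d$. Our example shows that no gap independent of the contrast is possible there.

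The volume estimate below starts from Caffarelli's argument [7]. We apply it to a locally smoothed state $w$ and insert the weight $1/\Delta w$, which makes the error quadratic in the oscillation of $a$. The first example borrows from David and Mayboroda [9] the idea of building a scalar coefficient from level and gradient lines in a symmetric perforated disk, and then iterating. Their work, like that of Perstneva [15] on snowflakes, concerns the homogeneous equation and Green functions. We need a prescribed load, vanishing flux on $\Sigma$, and active disks at all scales. Solving for a coefficient along gradient lines is classical [16]. The quadratic law in $\kappa$ has a purely geometric counterpart for flat sets [14].

Section 2 collects growth estimates. Section 3 bounds the size of $\Sigma$, and Section 4 relates this size to the penalization error from above and from below. The examples are constructed in Section 5.

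We denote the norm of a space $S$ by $|\cdot|_S$, with $|v|_{H_0^1}=|\nabla v|_{L^2}$, and the $L^2$ inner product by $(\cdot,\cdot)$. Further, $|E|$ is Lebesgue measure, $\chi_E$ the characteristic function, $\langle v\rangle_E$ the mean value over $E$, and $\dim$ the Hausdorff dimension. We put $\delta=\operatorname{dist}(\cdot,\Sigma)$ and $\Sigma_r=\{\delta<r\}$. The constant $C$ may change from line to line and never depends on $c$.

## 2. GROWTH OF THE STATE NEAR THE FREE BOUNDARY

The Lewy–Stampacchia inequality gives $0\le\lambda\le\max\{-f,0\}$, and $\lambda y=0$; see [17, Chap. 5] and compare [12, Th. 3.5]. In particular, $y$ is continuous in $\Omega$.

We use three standard interior estimates on concentric balls [10, Ths. 8.17, 8.18, 8.22], [11, Th. 4.1]. Let $b\in U$, $z\in H^1$ and $m\ge0$. Then

$$\sup_{B_r}z\le C\big(\inf_{B_r}z+mr^2\big)\qquad\text{if }z\ge0\text{ and }|A^bz|\le m\text{ in }B_{4r}, \tag{2.1}$$

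$$\operatorname*{osc}_{B_t}z\le C(t/r)^\alpha\big(\sup_{B_r}|z|+mr^2\big)\qquad\text{if }t\le r\text{ and }|A^bz|\le m\text{ in }B_r, \tag{2.2}$$

$$\sup_{B_r}z\le C\big(\langle z^+\rangle_{B_{2r}}+mr^2\big)\qquad\text{if }A^bz\le m\text{ in }B_{2r}. \tag{2.3}$$

The constants $C$ and $\alpha>0$ depend only on $d,\underline a,\bar a$. The next lemma is essentially contained in [4]. We include a short proof.

**Lemma 2.1.** *Let (N) hold. For $z\in\Sigma$ and small $r>0$ we have*

$$r^2/C\le\sup_{B(z,r)}y\le Cr^2, \tag{2.4}$$

*and $\mathcal I\cap B(z,r)$ contains a ball of radius $r/C$. Moreover, $|\Sigma_r|\le C|\mathcal I\cap\Sigma_r|$ for small $r$, and $\lambda=-f\chi_{\mathcal A}$ a.e.*

*Proof.* The upper bound is (2.1). Let $x\in\mathcal I$, let $f\le-\gamma$ in $B(x,r)$, and put $q(r)=r^{-2}\sup_{B(x,r)}y$. Testing $A^ay=f+\lambda$ with $\eta^2y$, where $\eta$ is a cut-off function in $B(x,r)$, gives

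$$\gamma\int\eta^2y\,dx\le\bar a\int y^2|\nabla\eta|^2dx.$$

Since $A^ay\le0$ in this ball, (2.3) yields $q(r/4)\le C_1q(r)^2$. If $q(r)\le1/C_1$, iteration forces $y(x)=0$. Hence $q(r)>1/C_1$, and letting $x\to z$ proves (2.4).

Choose $x\in B(z,r/2)$ with $y(x)\ge r^2/C$. The upper bound gives $y(x)\le C\delta(x)^2$, so $B(x,\delta(x))$ is the required ball.

Now take a maximal $r$-separated subset of $\Sigma$, say with $n$ points. Then $|\Sigma_r|\le Cnr^d\le C|\mathcal I\cap\Sigma_r|$. Letting $r\to0$ shows that $|\Sigma|=0$. Finally, $\lambda=-f$ in the interior of $\mathcal A$, which is $\mathcal A\setminus\Sigma$. $\square$

## 3. SIZE OF THE FREE BOUNDARY

Assume (N). Fix $x_0\in\Sigma$ and $R>0$ such that $B(x_0,10R)\subset\Omega$ and $\gamma\le-f\le M$ in this ball. Up to and including Proposition 3.2, all constants depend only on $d,\underline a,\bar a,\gamma,M$. For $x\in\mathcal I\cap B(x_0,R)$ we set

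$$B_x=B(x,\delta(x)/2),\qquad\omega(x)^2=\big\langle|a-a(x)|^2+|f-f(x)|^2\big\rangle_{B_x}.$$

### 3.1. Smoothing of the state

By [19, Chap. VI, Th. 2] there is a smooth function $\hat\delta$ on $\mathbb R^d\setminus\Sigma$ with $\delta/C\le\hat\delta\le\delta/4$ and $|D^k\hat\delta|\le C\delta^{1-k}$ for $k\le3$. Fix a radial $\Psi\in C_c^\infty(B(0,1))$ with $\int\Psi\,dz=1$ and $\int|z|^2\Psi\,dz=0$, and define

$$Tv(x)=\hat\delta(x)^{-d}\int\Psi\Big(\frac{z-x}{\hat\delta(x)}\Big)v(z)\,dz.$$

Differentiation of the kernel and the mean value property of harmonic functions show that

$$|D^kTv(x)|\le C\delta(x)^{-k}\langle|v|\rangle_{B_x}\quad(k\le3),\qquad Tv=v\text{ near }x\text{ if }\Delta v\text{ is constant in }B_x. \tag{3.1}$$

These facts hold for any compact set $\Sigma$, with constants depending only on $d$.

**Lemma 3.1.** *Let $w=Ty$ and $h=\Delta w$. Then, a.e. in $\mathcal I\cap B(x_0,R)$,*

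$$|D^kw|\le C\delta^{2-k}\quad(k\le3),\qquad|h+f/a|+\delta|\nabla h|\le C\omega.$$

*Proof.* Fix $x$ and write $\delta=\delta(x)$. Estimate (2.1), applied at a nearest point of $\Sigma$, gives $y\le C\delta^2$ in $B(x,\delta)$. The first assertion follows from (3.1). Caccioppoli's inequality also gives $\langle|\nabla y|^2\rangle_{B_x}\le C\delta^2$.

Let $\xi\in H_0^1(B_x)$ solve the constant coefficient equation

$$-a(x)\Delta\xi=f-f(x)+\operatorname{div}\big((a-a(x))\nabla y\big).$$

Test it with the solution $\phi\in H_0^1(B_x)$ of $-\Delta\phi=\operatorname{sign}\xi$. Since $|\phi|\le C\delta^2$ and $|\nabla\phi|\le C\delta$, the Cauchy–Schwarz inequality yields $\langle|\xi|\rangle_{B_x}\le C\delta^2\omega(x)$.

In $B_x$ the Laplacian of $y-\xi$ is the constant $-f(x)/a(x)$. Hence $w=(y-\xi)+T\xi$ near $x$, and (3.1) gives the second assertion. $\square$

### 3.2. Volume estimates

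**Proposition 3.2.** *There is $C_*=C_*(d,\underline a,\bar a,\gamma,M)$ such that, for all $r>0$ and $0\le\eta\in C_c^\infty(B(x_0,R))$,*

$$\int_{\mathcal I\cap\Sigma_r}\eta\,dx\le C_*r\int|\nabla\eta|\,dx+C_*\int_{\mathcal I}\eta\,\omega^2\min\{1,r/\delta\}\,dx. \tag{3.2}$$

*Proof.* Let $h_0=\gamma/(2\bar a)$ and $\mu=\min\{1,r/\delta\}$. In $\mathcal I\cap B(x_0,R)$ define

$$W=D^2w,\qquad q=\sqrt{|\nabla w|^2+r^2},\qquad\nu=\frac{\nabla w}q,\qquad Z=\frac{W\nu}{\max\{h,h_0\}}.$$

Put $Q=|W|^2-|W\nu|^2$, where $|W|$ is the Frobenius norm. We have $\nabla q=W\nu$, and computing $\Delta(q^2)$ gives

$$\operatorname{div}(W\nu)=Q/q+\nu\cdot\nabla h.$$

We claim that

$$Q\ge\frac{r^2h^2}{dq^2},\qquad|h\nu-W\nu|^2\le(d-1)|\nu|^2Q,\qquad r|\nu|\le C\delta\mu. \tag{3.3}$$

The first inequality follows from $Q\ge(1-|\nu|^2)|W|^2$. For the second, rotate so that $\nu=|\nu|e_1$. Then

$$|he_1-We_1|^2=\Big(\sum_{j\ge2}W_{jj}\Big)^2+\sum_{j\ge2}W_{1j}^2\le(d-1)\sum_{j\ge2}|We_j|^2\le(d-1)Q.$$

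The third follows from $r|\nu|\le\min\{r,|\nabla w|\}$.

Where $h>h_0$, (3.3) and Young's inequality give

$$\operatorname{div}Z=\frac Q{qh}+\frac{(h\nu-W\nu)\cdot\nabla h}{h^2}\ge\frac Q{2qh}-Cq|\nu|^2|\nabla h|^2.$$

Here $rq|\nu|^2=r|\nu||\nabla w|\le C\delta^2\mu$. Moreover, $q\le Cr$ in $\Sigma_r$, so that $rQ/(qh)\ge1/C$ there. With Lemma 3.1 we obtain

$$\chi_{\Sigma_r}\le C_1r\operatorname{div}Z+C_2\,\omega^2\mu. \tag{3.4}$$

Almost everywhere on $\{h\le h_0\}$ the denominator of $Z$ has zero gradient, and hence $r\operatorname{div}Z\ge-C\mu\omega$. On this set we also have $h_0\le|h+f/a|\le C\omega$. Since $\chi_{\Sigma_r}\le\mu$, inequality (3.4) holds here too, after enlarging $C_2$.

The field $Z$ is locally Lipschitz in $\mathcal I\cap B(x_0,R)$, and $|Z|\le C\min\{1,\delta/r\}$. Multiply (3.4) by $\eta\zeta_\varepsilon$, where $\zeta_\varepsilon=\min\{1,(\delta/\varepsilon-1)^+\}$, and integrate by parts over $\mathcal I$. The term containing $\nabla\zeta_\varepsilon$ is at most $C|\eta|_{L^\infty}|\mathcal I\cap\Sigma_{2\varepsilon}|$. Letting $\varepsilon\to0$ proves (3.2). $\square$

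**Theorem 3.3.** *Let (N) hold.*

(a) *If $a,f\in H^s(\Omega)$ with $0<s<1/2$, then $|\Sigma_r|=o(r^{2s})$, $\mathcal H^{d-2s}(\Sigma)=0$ and $\lambda\in H^s(\Omega)$.*

(b) *There is $C_d\ge1$, depending only on $d$, with the following property. If $\bar a\le(1+\kappa)\underline a$, $0<C_d\kappa^2<1$, and $f$ is continuous near $\Sigma$, then $|\Sigma_r|\le Cr^{1-C_d\kappa^2}$ for $r\le1$. In particular, $\dim\Sigma\le d-1+C_d\kappa^2$.*

*Proof.* By compactness and Lemma 2.1, for small $r$ the volume $|\Sigma_r|$ is bounded by a fixed finite sum of terms $m(r)=\int_{\mathcal I\cap\Sigma_r}\eta\,dx$ as in (3.2). Also, $\Sigma$ can be covered by $Cr^{-d}|\Sigma_r|$ balls of radius $r$. So the assertions on Hausdorff measure and dimension follow from those on volume.

(a) The definition of $\omega$ gives

$$\int_{\mathcal I}\eta\,\omega^2\delta^{-2s}dx\le C\int_\Omega\int_\Omega\frac{|a(z)-a(x)|^2+|f(z)-f(x)|^2}{|z-x|^{d+2s}}\,dz\,dx<\infty. \tag{3.5}$$

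As $0<2s<1$, we have $\int_0^\infty\min\{1,r/\delta\}r^{-1-2s}dr=C\delta^{-2s}$. Integration of (3.2) therefore shows that

$$\int_0^1|\Sigma_r|\,r^{-1-2s}dr<\infty.$$

By monotonicity, $|\Sigma_r|=o(r^{2s})$. It also follows that $\delta^{-2s}\in L^1(\Omega)$.

Points $x\in\mathcal A$ and $z\in\mathcal I$ can be joined in $\Omega$ by a path of length at most $C|x-z|$. This path meets $\Sigma$, so $\delta(x)\le C|x-z|$. Hence the squared $H^s$ seminorm of $\chi_{\mathcal A}$ is at most $C\int_\Omega\delta^{-2s}dx$. Since $H^s\cap L^\infty$ is an algebra, $\lambda=-f\chi_{\mathcal A}$ belongs to $H^s(\Omega)$.

(b) Multiplying $a,f,y$ by positive constants and decreasing $R$, we may assume that $1\le a\le1+\kappa\le2$ and $|f+1|\le\kappa/2$ in $B(x_0,10R)$. Then $\omega^2\le2\kappa^2$, and $C_*$ depends only on $d$. Put

$$C_d=\max\{1,2C_*\},\qquad\beta=C_d\kappa^2,\qquad G(r)=\int_r^\infty m(t)t^{-2}dt.$$

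By Fubini's theorem, $rG(r)=\int_{\mathcal I}\eta\min\{1,r/\delta\}dx$. Thus (3.2) implies

$$-rG'(r)=m(r)/r\le C+\beta G(r).$$

It follows that $r^\beta(G+C/\beta)$ is nondecreasing. For $r\le1$ we obtain $G(r)\le Cr^{-\beta}$, and so $m(r)\le Cr^{1-\beta}$. $\square$

## 4. ERROR OF THE PENALIZATION

### 4.1. Upper bounds

The following lemma refines the usual energy estimate, which is the case $\phi=0$.

**Lemma 4.1.** *For every $\phi\in H_0^1(\Omega)$,*

$$c^{1/2}|y_c-y|_{H_0^1}+|\lambda_c-\lambda|_{L^2}\le C\big(|\bar\lambda-\lambda-\phi|_{L^2}+c^{-1/2}|\phi|_{H_0^1}\big).$$

*Proof.* The function $z=y_c+(\lambda_c-\bar\lambda)/c$ satisfies $z\ge0$ and $z\lambda_c=0$. Hence $(\lambda_c-\lambda,z-y)\le0$. Using $A^a(y_c-y)=\lambda_c-\lambda$, we find

$$\begin{aligned}c\,\underline a\,|y_c-y|_{H_0^1}^2+|\lambda_c-\lambda|_{L^2}^2&\le(\lambda_c-\lambda,\bar\lambda-\lambda)\\&=(\lambda_c-\lambda,\bar\lambda-\lambda-\phi)+(a\nabla(y_c-y),\nabla\phi).\end{aligned}$$

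Young's inequality completes the proof. $\square$

**Theorem 4.2.** *Let (N) hold together with one of the following conditions:*

(a) *$a,f,\bar\lambda\in H^s(\Omega)\cap L^\infty(\Omega)$ with $0<s<1/2$, and $\sigma=s$;*

(b) *$\bar a\le(1+\kappa)\underline a$ with $0<C_d\kappa^2<1$, $f,\bar\lambda\in C^{0,1/2}(\bar\Omega)$, and $\sigma=(1-C_d\kappa^2)/2$.*

*Then*

$$|y_c-y|_{H_0^1}\le Cc^{-(1+\sigma)/2},\qquad|\lambda_c-\lambda|_{L^2}\le Cc^{-\sigma/2}. \tag{4.1}$$

*Proof.* Extend $f,\bar\lambda,\chi_{\mathcal A}$ by zero. Each of these bounded functions $v$ satisfies

$$|v(\cdot+z)-v|_{L^2(\mathbb R^d)}\le C|z|^\sigma\qquad\text{for }|z|\le1.$$

Indeed, the strip of width $|z|$ around $\Gamma$ contributes at most $C|z|^{1/2}$. The rest is controlled by the assumed regularity for $f$ and $\bar\lambda$, and by Theorem 3.3 for $\chi_{\mathcal A}$. The same estimate then holds for $g=\bar\lambda-\lambda=\bar\lambda+f\chi_{\mathcal A}$.

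Let $r=c^{-1/2}$. Setting $g$ equal to zero within distance $2r$ of $\Gamma$ changes it by at most $Cr^{1/2}$ in $L^2$. Mollifying the result at scale $r$ gives $\phi\in H_0^1(\Omega)$ with $|g-\phi|_{L^2}+r|\phi|_{H_0^1}\le Cr^\sigma$. Now apply Lemma 4.1. $\square$

### 4.2. Lower bounds

In an identification problem the penalized model is free to adjust its coefficient. We therefore denote by $y_c(b),\lambda_c(b)$ the solution of (1.2) with $a$ replaced by $b\in U$, while $y,\lambda$ still belong to $a$.

For $0<\theta<1$, let $n_\theta(t)$ be the largest number of points $z_j\in\Sigma$ with mutual distances at least $\theta t$ such that each $\mathcal A\cap B(z_j,t)$ contains a ball of radius $\theta t$.

**Proposition 4.3.** *Let (N) hold, let $f,\bar\lambda\in C(\bar\Omega)$, and fix $\theta$. There are $\beta,c_0,C>0$ such that, for all $c\ge c_0$, $0<t\le\beta c^{-1/2}$ and $b\in U$,*

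$$|y_c(b)-y|_{H_0^1}^2\ge n_\theta(t)\,t^{d+2}/C,\qquad|\lambda_c(b)-\lambda|_{L^2}^2\ge n_\theta(t)\,t^d/C.$$

*Proof.* We omit the argument $b$ and put $M=|f|_{L^\infty}+|\bar\lambda|_{L^\infty}$. On $\{y_c<-M/c\}$ we have $f+\lambda_c\ge0$. Testing with $\min\{y_c+M/c,0\}$ shows that $y_c\ge-M/c$. Consequently $|A^by_c|\le3M$.

Let $B=B(z_j,8t)$, with $8\beta\le1$. If $\lambda_c$ does not vanish identically in $B$, then $\inf_By_c\le M/c$. In that case (2.1), applied to $y_c+M/c$ with $r=c^{-1/2}$, and (2.2) give $\operatorname{osc}_B(cy_c)\le C\beta^\alpha$. Hence, given $\varepsilon>0$, we can choose $\beta$ and $c_0$ so that in either case

$$\operatorname*{osc}_B\lambda_c+\operatorname*{osc}_Bf\le\varepsilon. \tag{4.2}$$

The constants in the rest of the proof do not depend on $\varepsilon$.

Let $B'\subset\mathcal A\cap B(z_j,t)$ be a ball of radius $\theta t$. There $\lambda\ge\gamma$. By Lemma 2.1, $B$ also contains a ball of radius $t/C$ on which $\lambda=0$. For $\varepsilon\le\gamma/2$, (4.2) forces $|\lambda_c-\lambda|\ge\gamma/4$ on one of these two balls. Thus

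$$\int_B|\lambda_c-\lambda|^2dx\ge t^d/C.$$

Next suppose that $\langle|\nabla(y_c-y)|^2\rangle_B\le\varepsilon^2t^2$. We test the equation for $y_c$ with a bump function in $B'$, where $\nabla y=0$. Together with (4.2), this gives $|A^by_c|=|f+\lambda_c|\le C\varepsilon$ throughout $B$. By Poincaré's inequality, subtracting a constant from $y_c$ produces a function $v$ with $\langle|v-y|\rangle_B\le C\varepsilon t^2$.

Since $y\ge0$, (2.3) applied to $-v$ yields $v\ge-C\varepsilon t^2$ in $B(z_j,4t)$. Since $y=0$ in $B'$, we have $\inf_{B'}v\le C\varepsilon t^2$. By (2.1), $|v|\le C\varepsilon t^2$ in $B(z_j,t)$. Therefore $\langle y\rangle_{B(z_j,t)}\le C\varepsilon t^2$, and (2.3) gives $y\le C\varepsilon t^2$ in $B(z_j,t/2)$. For small $\varepsilon$ this contradicts (2.4).

We fix such an $\varepsilon$ and sum over the balls $B$, whose overlap is bounded in terms of $\theta$ and $d$. $\square$

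**Remark 4.4.** The smoothed maximum of [12, Sect. 4.1] differs from the maximum by at most $1/(8c)$. Subtract the two penalized equations, test with the difference of the states, and use $(\xi^+-\zeta^+)(\xi-\zeta)\ge|\xi^+-\zeta^+|^2$. This shows that smoothing changes $y_c(b)$ by $O(c^{-1})$ in $H_0^1$ and $\lambda_c(b)$ by $O(c^{-1/2})$ in $L^2$, uniformly in $b\in U$. Theorem 4.2 and Theorems 5.2 and 5.3 below therefore hold for the smoothed scheme as well.

## 5. EXAMPLES

### 5.1. Two tools

*Solving for the coefficient.* Let $\psi$ and $g$ be smooth in an open set that is forward invariant under the flow $X_t$ of $-\nabla\psi$. Put

$$J_t=\exp\Big(-\int_0^t\Delta\psi\circ X_\tau\,d\tau\Big),\qquad G_t=(g\circ X_t)J_t.$$

Differentiating $G_{t+h}=J_h\,G_t\circ X_h$ at $h=0$ gives $\partial_tG_t=-\operatorname{div}(G_t\nabla\psi)$. Hence, if $G_t$ decays exponentially and locally uniformly, then

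$$b=\int_0^\infty G_t\,dt\qquad\text{satisfies}\qquad\operatorname{div}(b\nabla\psi)=g \tag{5.1}$$

in the sense of distributions.

*From the plane to $\Omega$.* A *model* is a pair $(a,y)$ on a closed disk with the following properties. The coefficient $a$ is bounded and uniformly positive, $0\le y\in C^1$ has a nonempty zero set, and both functions are smooth and positive near the boundary circle. Moreover,

$$\operatorname{div}(a\nabla y)=g\chi_{\{y>0\}},$$

where $g$ is continuous and equals $1$ near $\{y=0\}$.

Every model yields an instance of (1.1). If $d\ge3$, write $x=(x_1,x')$, put $p(x)=(x_1,|x'|-L)$ with $L$ large, and first pass to the pair

$$\big((L/|x'|)^{d-2}\,a\circ p,\ y\circ p\big)$$

on the corresponding solid of revolution. It satisfies the same equation with $(L/|x'|)^{d-2}g\circ p$ in place of $g$. Its contrast tends to that of $a$ as $L\to\infty$.

In all dimensions, extend the pair to $\mathbb R^d$ by interpolating to positive constants in a thin boundary collar, keeping the bounds of the coefficient. Move the disk or solid into $\Omega$ by a *rescaling*

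$$(a,y)\mapsto\big(a((\cdot-x_0)/\varepsilon),\ \varepsilon^2y((\cdot-x_0)/\varepsilon)\big).$$

Finally, multiply $y$ by a smooth function that is positive in $\Omega$, vanishes on $\Gamma$ and equals $1$ near that set.

The resulting pair satisfies $A^ay=f\chi_{\{y>0\}}$, where $f$ is as smooth as $g$ and is negative near $\mathcal A$. For $d=2$ we have $f=-1$ near $\mathcal A$. Thus $y$ solves (1.1), and (N) holds. Revolution increases the dimension of the free boundary by at least $d-2$. Since $p$ is $1$-Lipschitz, it multiplies $n_\theta(t)$ by at least $t^{2-d}/C$.

### 5.2. Coefficients of prescribed smoothness

A model on the unit disk is *of type* $\tau\in(0,1)$ if $a$ is smooth, $g\equiv1$, and

$$(a,y)=\big(1-\tau|x|^{-2},\ |x|^2/4\big)\qquad\text{near }|x|=1.$$

There is a radial model of each type. Indeed, let $j(r)=(r^2-\tau)^+/(2r)$. Choose $Y\in C^1[0,1]$ that vanishes on $[0,\sqrt\tau]$ and is smooth with $Y'>0$ on $(\sqrt\tau,1]$. We require $Y'=j$ near $\sqrt\tau$ and $Y=r^2/4$ near $1$. Then take $y=Y(|x|)$, with $a=j/Y'$ for $|x|>\sqrt\tau$ and $a=1$ otherwise. We fix one such model for each $\tau$.

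**Lemma 5.1.** *Let $D_i=B(p_i,\rho)$, $i=1,\dots,2m$, be disks with labels $\tau_i\in(0,1)$. Suppose that their closures are disjoint, lie in $B(0,1/2)$ and miss the axis $\{x_2=0\}$, and that the labelled family is symmetric about this axis. Then there is a model of type $\tau=\rho^2\sum_i\tau_i$ whose restriction to each $D_i$ is the rescaled radial model of type $\tau_i$.*

*Proof.* *Step 1: the level lines.* We construct a smooth function $\psi$ on $\mathbb R^2$, even in $x_2$ and positive except at the $p_i$, such that:

(i) $\psi=|x-p_i|^2/4$ near $\bar D_i$, and $\psi=|x|^2/4$ for $|x|\ge1/2$;

(ii) $\psi$ has finitely many critical points, and at each of them $D^2\psi$ is positive semidefinite and nonzero.

Take a smooth even function $P\ge0$ with $P(t)=(t-k)^2$ near $k=\pm1,\dots,\pm m$ and $P(t)=t^2$ for large $|t|$. We arrange that its only other critical points are one maximum between each two neighboring zeros, with $P''=0$ there. Let $0\le\zeta\le1$ be a smooth cut-off function equal to $1$ on $[-1,1]$, and set

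$$\psi_0(x)=|x|^2+\zeta(x_1/L)\big(P(x_2)-x_2^2\big).$$

For large $L$, the derivative $\partial_1\psi_0$ vanishes only where $x_1=0$. At the critical points the Hessian is $\operatorname{diag}(2,P'')$, so (ii) holds. After rescaling, $\psi_0=|x|^2$ for $|x|\ge1/4$, and $\psi_0=|x-z_i|^2$ near its $2m$ zeros $z_i$.

After renumbering the $z_i$, there is for small $\varepsilon$ a diffeomorphism $\Phi$ of the plane that commutes with the reflection, is the identity outside $B(0,1/2)$, and equals $z_i+\varepsilon(x-p_i)$ near $\bar D_i$. It suffices to construct it with compact support in the open upper half disk. There we first contract the disks radially. We then move their centers to the $z_i$ along collision-free paths, using a flow that is a translation near each moving center.

Let $\Lambda$ be a diffeomorphism of $[0,\infty)$ with $\Lambda(t)=t/\varepsilon^2$ for $t\le2\varepsilon^2\rho^2$ and $\Lambda(t)=t$ for $t\ge1/4$. It exists because $\rho<1/4$. Then $\psi=\frac14\Lambda\circ\psi_0\circ\Phi$ satisfies (i). Both compositions preserve (ii).

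*Step 2: the coefficient.* Choose a smooth function $g>0$, even in $x_2$, with $g-1$ compactly supported in $\bigcup D_i$. On $D_i$ let it be radial with mean $1-\tau_i$. We claim that (5.1) defines a smooth positive function $b$ on the forward invariant disk $B(0,2)$.

By (ii) there is $\mu>0$ with the following property. For each $\varepsilon>0$, the critical points have a neighborhood in which $\Delta\psi\ge\mu$ and $D^2\psi\ge-\varepsilon I$. Since $\psi$ decreases along the flow at the rate $|\nabla\psi|^2$, trajectories spend a uniformly bounded time outside this neighborhood. Hence $J_t\le Ce^{-\mu t}$, and the propagator of the linearized flow from time $t'$ to $t\ge t'$ has norm at most $Ce^{\varepsilon(t-t')}$.

Differentiating the flow equation and using induction gives $|D^kX_t|\le C_{k,\varepsilon}e^{k\varepsilon t}$. Consequently $|D^kG_t|\le C_{k,\varepsilon}e^{(k\varepsilon-\mu)t}$. Taking $\varepsilon<\mu/k$ proves the claim.

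The function $b$ is even in $x_2$ and radial near $\bar D_i$. The divergence theorem gives $b=1-\tau_i\rho^2|x-p_i|^{-2}$ near $\partial D_i$. We may therefore replace $(b,\psi)$ in $D_i$ by the rescaled radial model of type $\tau_i$.

*Step 3: matching at the unit circle.* Use polar coordinates $(r,\varphi)$. For $r\ge1/2$ the equation for $b$ reads $\partial_r(r^2b)=2r$, so

$$r^2b=r^2-\tau+h(\varphi).$$

The function $h$ is even, and it has mean zero by the divergence theorem. Hence $H(\varphi)=\int_0^\varphi h$ is odd and periodic. Take a smooth $0\le\zeta\le1$ with $\zeta(r)=1$ for $r\le0.6$ and $\zeta(r)=0$ for $r\ge0.9$. Define a vector field $V$ on $\{1/2\le r\le1\}$ by its polar components

$$V_r=\frac{r^2-\tau+\zeta(r)h(\varphi)}{2r},\qquad V_\varphi=-\frac12\zeta'(r)H(\varphi).$$

Then $\operatorname{div}V=1$. Also $V_r>0$, since its numerator is a convex combination of $r^2b$ and the angular mean of $r^2b$.

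The curves orthogonal to $V$ solve $dr/d\varphi=-rV_\varphi/V_r$. The right-hand side is odd and $2\pi$-periodic in $\varphi$, and it vanishes unless $0.6<r<0.9$. So the solution $r(t,\varphi)$ with $r(t,0)=t$ exists for all $\varphi$ and is even. In particular $r(t,\pi)=r(t,-\pi)$, and the solution is periodic. These closed curves foliate the annulus, and $\partial_tr>0$.

Put $y=t^2/4$ on the curve with parameter $t$, and $a=V_r/\partial_ry>0$. Then $a\nabla y=V$. The pair $(a,y)$ equals $(b,\psi)$ for $r\le0.6$ and has the required form for $r\ge0.9$. $\square$

**Theorem 5.2.** *Let $0<s<1/2$. There are bounds $0<\underline a\le\bar a$, a coefficient $a\in U\cap H^s(\Omega)$ and a load $f\in C^\infty(\bar\Omega)$, equal to $-1$ near $\mathcal A$ if $d=2$, such that (N) holds and*

$$\dim\Sigma=d-2s,\qquad\lambda\notin H^{s'}(\Omega)\quad\text{for every }s'>s.$$

*For every shift $\bar\lambda\in C(\bar\Omega)$ there is $C$ such that, for all large $c$,*

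$$\inf_{b\in U}|y_c(b)-y|_{H_0^1}\ge\frac{c^{-(1+s)/2}}{C\log c},\qquad\inf_{b\in U}|\lambda_c(b)-\lambda|_{L^2}\ge\frac{c^{-s/2}}{C\log c}. \tag{5.2}$$

*Proof.* Let $N$ be a multiple of $4$, and define $\rho$ by $N\rho^{2-2s}=1$. Then $N\rho^2\to0$ as $N\to\infty$. For large $N$ we can therefore place $N+2$ disks of radius $\rho$ as in Lemma 5.1. Give one symmetric pair the label $1/2$, and give the others the label $\tau=\rho^2/(1-N\rho^2)$. Since $\rho^2(N\tau+1)=\tau$, the lemma yields a model $(a_*,y_*)$ of the same type $\tau$.

Let $(a_0,y_0)$ be the radial model of type $\tau$, and call the unit disk the cell of generation $0$. We obtain $(a_{k+1},y_{k+1})$ from $(a_k,y_k)$ by replacing the radial model in each cell of generation $k$ by a rescaled copy of $(a_*,y_*)$. Each copy contains $N$ disks labelled $\tau$. If $k+1\in\{1,2,4,8,\dots\}$, we declare $N/4$ of them to be cells of generation $k+1$. Otherwise we take all of them.

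The cells of generation $k\ge1$ have radius $\rho^k$, and their number $m_k$ satisfies

$$\frac{\rho^{2sk}}{4k^2}\le m_k\rho^{2k}\le\frac{\rho^{2sk}}{k^2}. \tag{5.3}$$

The $a_k$ only take values of $a_0$ and $a_*$, and $|y_{k+1}-y_k|_{C^1}\le C\rho^k$. Let $E$ be the set of points lying in a closed cell of every generation. It is a null set, and outside $E$ the sequence is locally eventually constant. Hence the limit $(a,y)$ is a model with $g\equiv1$.

We have $y=0$ on $E$ and $y>0$ on the boundary of every cell. So $E$ belongs to the free boundary. Consider the probability measure on $E$ that gives mass $1/m_k$ to each cell of generation $k$. A disk of radius $\rho^k$ meets at most nine such cells, so its mass is at most $36k^2\rho^{(2-2s)k}$. The mass distribution principle gives $\dim E\ge2-2s$.

Each cell of generation $k$ contains a disk labelled $1/2$, which is never modified again. Its active part is the concentric disk of radius $\rho^{k+1}/\sqrt2$. Choosing a boundary point of this active disk in each cell shows that $n_{\rho/2}(\rho^k)\ge m_k$.

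Now transfer the model to $\Omega$ as in Section 5.1. The coefficient is the sum of a smooth function and the transferred differences $b_k$ of $a_{k+1}$ and $a_k$, $k\ge1$. These are smooth, with $|b_k|\le C$ and $|\nabla b_k|\le C\rho^{-k}$. By (5.3),

$$|b_k(\cdot+z)-b_k|_{L^1}\le Ck^{-2}\rho^{2sk}\min\{1,|z|\rho^{-k}\}.$$

Since $a$ is bounded and $2s<1$, it follows that

$$\int_\Omega\int_\Omega\frac{|a(x)-a(z)|^2}{|x-z|^{d+2s}}\,dz\,dx\le\bar a\int_\Omega\int_\Omega\frac{|a(x)-a(z)|}{|x-z|^{d+2s}}\,dz\,dx\le C+C\sum_{k\ge1}k^{-2}.$$

Thus $a\in H^s(\Omega)$. We have $\dim\Sigma\ge d-2s$, and Theorem 3.3(a) gives equality.

Along a geometric sequence of radii $t$, (5.3) yields

$$n_{\rho/2}(t)\,t^d\ge\frac{t^{2s}}{C|\log t|^2}.$$

Taking the largest such $t\le\beta c^{-1/2}$ in Proposition 4.3 proves (5.2).

Finally, suppose that $\lambda\in H^{s'}(\Omega)$ with $s<s'<1/2$. The proof of Theorem 4.2 with $\bar\lambda=0$ would then give (4.1) with $\sigma=s'$, contradicting (5.2). $\square$

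### 5.3. Coefficients of small contrast

**Theorem 5.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $0<\kappa\le1$ there are bounds with $\bar a=(1+\kappa)\underline a$, a coefficient $a\in U$ and a load $f\in C^{0,1/2}(\bar\Omega)$, equal to $-1$ near $\mathcal A$ if $d=2$, such that (N) holds and*

$$\dim\Sigma\ge d-1+\varepsilon_0\kappa^2.$$

*For every shift $\bar\lambda\in C(\bar\Omega)$ there is $C$ such that, for all large $c$,*

$$\inf_{b\in U}|y_c(b)-y|_{H_0^1}\ge\frac{c^{-(3-\varepsilon_0\kappa^2)/4}}C,\qquad\inf_{b\in U}|\lambda_c(b)-\lambda|_{L^2}\ge\frac{c^{-(1-\varepsilon_0\kappa^2)/4}}C.$$

*Proof.* *Step 1: a flat Koch curve.* Let $\vartheta=\pi/n$ be small and $\rho=(2+2\cos\vartheta)^{-1}$. In Steps 1 and 2 the constants $C$ are absolute.

Start with a regular $n$-gon $P_0$ with unit sides. Obtain $P_{k+1}$ by replacing each side of $P_k$ with four segments of length $\rho^{k+1}$, whose directions relative to that side are $0,\vartheta,-\vartheta,0$. All turning angles are at most $2\vartheta$. Parametrized with constant speed, the polygons converge to a closed curve $\Sigma$, at uniform distance at most $C\vartheta\rho^k$ from $P_k$. Call the part of $\Sigma$ corresponding to a side of $P_k$ a $k$-arc.

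We claim that two $k$-arcs at distance at most $\rho^k$ have cyclic indices differing by at most two. For $k=0$, sides that are further apart have distance at least $2\cos\vartheta$, which proves the claim. If it holds for $k-1$, the two arcs correspond to sides in a chain of twelve consecutive sides of $P_k$. The directions in this chain differ by at most $22\vartheta$. An index difference of three or more would therefore give a distance of at least $(2-C\vartheta)\rho^k>\rho^k$.

It follows that $\Sigma$ is a Jordan curve. Giving equal mass to all $k$-arcs, we also obtain

$$\dim\Sigma\ge D:=\frac{\log4}{\log(2+2\cos\vartheta)}\ge1+\frac{\vartheta^2}6.$$

Furthermore, $\Sigma$ is flat in the following sense. Let $z$ lie on a $k$-arc, and let $\ell$ be the line through the corresponding side. Then every point of $\Sigma\cap B(z,\rho^k)$ is within $C\vartheta\rho^k$ of $\ell$, and every point of $\ell\cap B(z,\rho^k)$ is within $C\vartheta\rho^k$ of $\Sigma$.

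Let $\mathcal A$ be the closed region bounded by $\Sigma$. Consider the two disks of radius $\rho^k/8$ centered on the perpendicular bisector of a side of $P_k$, at distance $\rho^k/4$ from it. By flatness they miss $\Sigma$ and the linear homotopy from $P_k$ to $\Sigma$. The segment between their centers crosses $P_k$ exactly once. So the winding numbers of $\Sigma$ about the centers differ, and one of the disks lies in $\mathcal A$. Taking the points of $\Sigma$ that correspond to the midpoints of the sides, we find

$$n_{1/8}(\rho^k)\ge4^k=\rho^{-kD}. \tag{5.4}$$

*Step 2: state and coefficient.* Put $y=0$ in $\mathcal A$ and $y=T(\delta^2/2)$ outside, with $T$ as in Section 3.1. Let $x\notin\mathcal A$ and $\delta(x)\le1/4$. Apply flatness at a nearest point of $\Sigma$, with $\rho^{k+1}<4\delta(x)\le\rho^k$. For the polynomial $v=\operatorname{dist}(\cdot,\ell)^2/2$ this gives $|\delta^2/2-v|\le C\vartheta\delta(x)^2$ in $B_x$. Since $\Delta v=1$, (3.1) implies at $x$ that

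$$\begin{gathered}|y-\delta^2/2|\le C\vartheta\delta^2,\qquad|\nabla y|\le(1+C\vartheta)\delta,\qquad|\Delta y-1|\le C\vartheta,\\D^2y\ge-C\vartheta I,\qquad|D^3y|\le C/\delta.\end{gathered}$$

The open set $O=\{x\notin\mathcal A\,|\,\delta<1/4,\ y<1/64\}$ contains all exterior points with $\delta\le1/8$. It is forward invariant under the flow $X_t$ of $-\nabla y$, because $y$ decreases and $\delta\circ X_t\ge e^{-(1+C\vartheta)t}\delta$. Formula (5.1) with $\psi=y$ and $g=1$ yields a function $b$ with

$$\operatorname{div}(b\nabla y)=1\quad\text{in }O,\qquad|b-1|\le C\vartheta.$$

Moreover, $|DX_t|\le e^{C\vartheta t}$ and $J_t\le e^{-(1-C\vartheta)t}$, whence $|\nabla J_t|\le C\delta^{-1}e^{C\vartheta t}$. By interpolation the local $C^{0,1/2}$ norms of $J_t$ are integrable in $t$. Thus $b\in C^{0,1/2}_{\rm loc}(O)$.

Modify $y$ at exterior points with $\delta>1/8$ so that it is smooth and positive throughout the exterior. Let $0\le\zeta\le1$ be smooth, equal to $1$ near $\mathcal A$, and supported within distance less than $1/8$ of $\mathcal A$. Put $a=1$ in $\mathcal A$ and $a=1+\zeta(b-1)$ outside. In the exterior,

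$$\operatorname{div}(a\nabla y)=\zeta+(1-\zeta)\Delta y+(b-1)\nabla\zeta\cdot\nabla y=:g.$$

Extended by $1$ to $\mathcal A$, the function $g$ is locally of class $C^{0,1/2}$ and equals $1$ near $\mathcal A$. Since $|a\nabla y|\le C\delta$ near $\Sigma$, the cut-off $\zeta_\varepsilon$ from the proof of Proposition 3.2 shows that $\operatorname{div}(a\nabla y)=g\chi_{\{y>0\}}$ holds across $\Sigma$. Hence $(a,y)$ is a model on a large disk.

*Step 3: conclusion.* Choose $n=\lceil C_1/\kappa\rceil$ with a large absolute constant $C_1$, so that the contrast is at most $1+\kappa/2$. Then $D\ge1+\varepsilon_0\kappa^2$. Transfer the model to $\Omega$, taking $L$ so large that the contrast stays below $1+\kappa$. The dimension bound follows. By (5.4), we have $n_{1/8}(t)t^d\ge t^{2-D}/C$ along a geometric sequence of radii. Proposition 4.3 now gives the error bounds. $\square$

### 5.4. Consequences and limitations

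For bounded $a,f,\bar\lambda\in H^{1/2}(\Omega)$ satisfying (N), inequality (3.2) together with (3.5) for $s=1/2$ gives $|\Sigma_r|\le Cr$. Then (4.1) holds with $\sigma=1/2$, which is the order familiar from smooth problems. This covers the parameter spaces $H^1\cap L^\infty$ and $H^2$ of [12]. Further smoothness does not improve the order, as Proposition 4.3 applied to a radial model shows.

The lower bounds need some restriction on the shift, because $\bar\lambda=\lambda$ gives $y_c=y$. In our examples the continuous shifts include $\bar\lambda=0$, all positive constants, and the feasible choice $\max\{-f,0\}$ of [12].

Finally, take the data of Theorem 5.2, let $y(b)$ solve (1.1) with coefficient $b$, and consider the identification problem

$$\text{minimize}\quad\tfrac12|y(b)-y(a)|_{L^2}^2+\tfrac\alpha2|b-a|_{H^s}^2\quad\text{over }b\in U\cap H^s(\Omega),$$

with $\alpha>0$. Its unique solution is $a$. Since (5.2) is uniform in $b$, it applies to the optimal states and lower level multipliers of the penalized versions of this problem. The regularization term is centered at $a$ here. We do not claim that a fractal free boundary occurs at a minimizer for the uncentered term $\frac\alpha2|b|_{H^s}^2$.

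## REFERENCES

[1] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

[2] G. Andreucci and M. Focardi, The classical obstacle problem with Hölder continuous coefficients. arXiv:2204.07535.

[3] I. Blank, Sharp results for the regularity and stability of the free boundary in the obstacle problem. *Indiana Univ. Math. J.* **50** (2001) 1077–1112.

[4] I. Blank and Z. Hao, The mean value theorem and basic properties of the obstacle problem for divergence form elliptic operators. *Comm. Anal. Geom.* **23** (2015) 129–158.

[5] I. Blank and Z. Hao, Reifenberg flatness of free boundaries in obstacle problems with VMO ingredients. arXiv:1309.3077.

[6] H. Brezis and D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities. *Indiana Univ. Math. J.* **23** (1974) 831–844.

[7] L.A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets. *Boll. Un. Mat. Ital. A* **18** (1981) 109–113.

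[8] S. Challal, A. Lyaghfouri, J.F. Rodrigues and R. Teymurazyan, On the regularity of the free boundary for quasilinear obstacle problems. arXiv:1206.6641.

[9] G. David and S. Mayboroda, Good elliptic operators on Cantor sets. arXiv:2007.01745.

[10] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, second edition (1983).

[11] Q. Han and F. Lin, *Elliptic Partial Differential Equations*. Courant Lecture Notes **1**, AMS, Providence, second edition (2011).

[12] M. Hintermüller, Inverse coefficient problems for variational inequalities: optimality conditions and numerical realization. *ESAIM: M2AN* **35** (2001) 129–152.

[13] K. Ito and K. Kunisch, Optimal control of elliptic variational inequalities. *Appl. Math. Optim.* **41** (2000) 343–364.

[14] P. Mattila and M. Vuorinen, Linear approximation property, Minkowski dimension, and quasiconformal spheres. *J. London Math. Soc.* **42** (1990) 249–266.

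[15] P. Perstneva, Good elliptic operators on snowflakes. Preprint (2023).

[16] G.R. Richter, An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* **41** (1981) 210–221.

[17] J.F. Rodrigues, *Obstacle Problems in Mathematical Physics*. North-Holland, Amsterdam (1987).

[18] A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM: M2AN* **47** (2013) 771–787.

[19] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970).
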